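\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ind}{\mathbf 1}

\title{The Number of Joint Laws Needed to Approximate\\
Sharp Fr\'echet--Hoeffding Bounds from Incomplete Records}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When only marginals are known, one joint law minimizes, at all thresholds,
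the probability that at least one of $d$ outcomes exceeds its threshold.
I ask how many laws are needed when selectively incomplete records must
also be reproduced. To attain the sharp bound on this probability within
a factor $\alpha$ everywhere, the worst-case number is
$\exp(\Theta(d/\alpha))$ for $150\le\alpha\le0.7\sqrt d$. At
$\alpha=1+\sqrt d$ one law suffices, and the leading constant is optimal.
For large $d$, I also construct data and a family of thresholds at which
the sharp joint-CDF bounds are nearly $[0,1]$, although every compatible
law takes nearly the same prescribed value at all but an exponentially
small fraction of them.
\end{abstract}

\section{Introduction}

Bounds on joint probabilities are often used at many thresholds at once.
Poverty comparisons vary the deprivation cutoffs, and stress tests vary
the exposures and the losses that count as failure. It then matters
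whether a bound describes one possible population or a different
population at each threshold. For the classical upper Fr\'echet--Hoeffding
(FH) bound, one population is enough: the comonotone law attains it
everywhere, in every dimension \citep{Frechet1951,Tchen1980}.
\citet{Tabri2026} sharpens the FH bounds by combining known marginals
with selectively incomplete records. That paper proves attainment at each
fixed threshold. It also shows that one law attains each bound everywhere
if there are two outcomes and no empty records, and that this can fail
when empty records occur. How far can the attainment result be extended
if one accepts several laws and an approximation error?

The distinction between pointwise and uniform sharpness is familiar from
bounds on treatment-effect distributions \citep{FirpoRidder2019}, and FH
bounds improved by dependence information need not be distribution
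functions \citep{LuxPap2017}. These results do not count the laws needed
to approximate a bound. The closest quantitative work that I know concerns
universal set cover, in which $n$ elements are assigned to sets before it
is known which elements must be covered. For a single assignment,
\citet{JiaEtAl2005} prove an $O(\sqrt{n\log n})$ guarantee with weighted
sets and an $\Omega(\sqrt n)$ lower bound; see also \citet{EzraEtAl2024}.
A tradeoff of $\Theta(n/\alpha)$ advice bits for competitive ratio $\alpha$
is known for a class of online problems \citep{BoyarEtAl2017}. The same
orders appear below. Here, however, each observation pattern has limited
mass, thresholds vary continuously, and the exceedance events of each
outcome must be nested.

I study the exceedance probability $1-H(x)$, where $H$ is the joint CDF of
$d$ outcomes. Let $N_d(\alpha)$ be the worst-case number of compatible laws
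needed so that, at each $x$, one of them comes within a factor $\alpha$ of
the sharp lower bound on this probability. The main result is
\begin{equation}\label{eq:main}
\log N_d(\alpha)=\Theta(d/\alpha)\quad(150\le\alpha\le0.7\sqrt d),
\qquad N_d(1+\sqrt d)=1,
\end{equation}
with universal implied constants. Thus, in large dimensions, reducing the
single-law factor by about 30 percent raises the number of laws from one
to $\exp(\Theta(\sqrt d))$. The lower bound uses binary outcomes and a
questionnaire in which one item per module is skipped. The upper bounds
allow arbitrary real outcomes and arbitrary observation patterns.

I then show that the obstruction also affects probabilities of ordinary
size. For any additive error below one, the worst-case number of laws
needed for either bound grows at least exponentially in $d$. The example
uses the dense induced-matching graphs of \citet{AlonEtAl2013}.

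Section~\ref{sec:setup} links compatible laws to a covering problem.
Section~\ref{sec:count} establishes \eqref{eq:main}, and
Section~\ref{sec:additive} treats additive error.
Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the scope of
the results and conclude. The Appendix contains the proofs.

\section{Compatible laws and nested covers}\label{sec:setup}

The model is that of \citet{Tabri2026}. Let $d\ge2$, let $X\in\R^d$ be the
outcome vector, and let $S\subseteq[d]=\{1,\ldots,d\}$ be the random set of
recorded coordinates. The \emph{data} $(F,\mu)$ consist of the marginal laws
$F_j$ of $X_j$ and the subdistributions $\mu_T(B)=\Pp(S=T,X_T\in B)$,
$T\subseteq[d]$. Write $\cA(F,\mu)$ for the laws $\pi$ of $(X,S)$ that
reproduce them. These laws are called \emph{compatible}, and at least one
is assumed to exist. Put
\[
p_T=\Pp(S=T),\qquad m_j=\Pp(j\notin S),\qquad
R_j(B)=\Pp(j\notin S,X_j\in B).
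\]
The data determine $R_j$, which is $F_j$ less its recorded part. They also
determine
\[
A(x)=\Pp(X_j\le x_j\text{ for all }j\in S),\qquad
r_j(x)=R_j((x_j,\infty)).
\]

Let $H_\pi$ be the CDF of $X$ under $\pi$. Its infimum $\underline H$ and
supremum $\overline H$ over $\cA(F,\mu)$ are the sharp bounds computed in
Theorem~4.1 of \citet{Tabri2026}. Set
\[
G_\pi(x)=1-H_\pi(x),\qquad \underline G(x)=1-\overline H(x).
\]
For $\alpha\ge1$, let $N(\alpha;F,\mu)$ be the least size of a finite family
$\Pi\subseteq\cA(F,\mu)$ such that
\begin{equation}\label{eq:def}
\min_{\pi\in\Pi}G_\pi(x)\le\alpha\,\underline G(x)
\qquad\text{for all }x\in\R^d,
\end{equation}
or infinity if there is none. Let $N_d(\alpha)$ be its supremum over all
$d$-dimensional data. Uniform sharpness of the upper FH bound means that
$N(1;F,\mu)=1$. Logarithms are natural.

Let $\cY=\prod_T[0,p_T]$, ordered coordinatewise. An element $y\in\cY$
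selects mass $y_T$ from each pattern. Its total mass, and its mass on which
$j$ is missing, are
\[
|y|=\sum_Ty_T,\qquad W_j(y)=\sum_{T:j\notin T}y_T.
\]
A \emph{demand} is a vector $r\in\prod_j[0,m_j]$. Say that $y$
\emph{covers} $r$ if $W_j(y)\ge r_j$ for all $j$, and let $\tau(r)$ be the
least mass of a cover. Then $\max_jr_j\le\tau(r)\le1$. For any compatible
$\pi$, the vector $y_T=\Pp_\pi(S=T,X\not\le x)$ covers $r(x)$. Since also
$H_\pi\le A$,
\begin{equation}\label{eq:tau}
\underline G(x)\ge\max\{1-A(x),\ \tau(r(x))\}.
\end{equation}
In the other direction, nested covers can be realized by one law.

\begin{proposition}[Completion along a chain]\label{prop:chain}
For every totally ordered set $\mathcal C\subseteq\cY$ there is a compatible
law $\pi$ such that, for all $x\in\R^d$ and $y\in\mathcal C\cup\{0\}$,
\[
G_\pi(x)\le1-A(x)+|y|+\sum_{j=1}^d\bigl(r_j(x)-W_j(y)\bigr)_+.
\]
\end{proposition}

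The law ranks the records in an order consistent with the chain. It then
assigns the largest missing values of each outcome to the earliest records
on which that outcome is missing.

\section{The number of laws and the approximation factor}\label{sec:count}

\begin{theorem}[Size of an approximating family]\label{thm:count}
\leavevmode
\begin{enumerate}
\item[(i)] If $0<\varepsilon<1$, $d\ge\varepsilon^{-2}$, and
$1\le\alpha\le(1-\varepsilon)\sqrt{d/2}$, then there are data with binary
outcomes for which
\[
\log N(\alpha;F,\mu)\ge\frac{\varepsilon^2d}{32\alpha}.
\]
\item[(ii)] If $\alpha\ge150$, then $\log N_d(\alpha)\le1200\,d/\alpha$.
\end{enumerate}
\end{theorem}

Taking $\varepsilon=0.01$ gives the first part of \eqref{eq:main}, whose
range of $\alpha$ forces $d>10^4$.

For part~(i), divide the outcomes into modules and let each record omit
one item per module. Failures are rare and are never recorded. Select one
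item from each module. The selected items can all fail on the records
that omit exactly those items, so their union can be as rare as one
failure. But failures within a module are disjoint, and this prevents any
one law from aligning more than an exponentially small fraction of the
selections.

Part~(ii) rests on the following lemma, which shrinks a common cover while
keeping a controlled fraction of the demands.

\begin{lemma}[Halving a common cover]\label{lem:halve}
Let $b>0$ and $a\ge2$. Let $\cK$ be a nonempty finite set of demands, each
with $\tau(r)\le b$, and suppose that $y\in\cY$ covers all of them. Then
some $y'\in\cY$ with $|y'|\le|y|/2+6ab$ covers at least $e^{-4d/a}|\cK|$ of
them.
\end{lemma}

After halving $y$, coordinates that are rarely left short are handled by
discarding demands. The others are handled by scaling up an average of
individual covers, as in the probability-matching argument of
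\citet{ChengEtAl2019}. The scaled average may exceed the available pattern
masses. A multiplicative-weights potential \citep{AroraEtAl2012} bounds the
total mass of the patterns at which this happens.

The next result identifies the factor at which one law becomes enough.

\begin{theorem}[The best factor for one law]\label{thm:one}
For any data there is a compatible law $\pi$ with
\[
G_\pi(x)\le(1+\sqrt d)\,\underline G(x)\qquad\text{for all }x\in\R^d.
\]
If $d=q^2+q+1$ for a prime power $q$, then $N_d(\sqrt d-\tfrac12)>1$.
Consequently, $\inf\{\alpha:N_d(\alpha)=1\}=(1+o(1))\sqrt d$ as
$d\to\infty$.
\end{theorem}

The law is built by selecting records in small increments, each time
maximizing the Nash product $\prod_jW_j(y)$. Greedy rules of this kind are
used for proportionally fair allocation of public goods
\citep{BanerjeeEtAl2022}. The lower bound takes the missing sets to be the
lines of a projective plane, in the spirit of the universal set-cover
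lower bound of \citet{JiaEtAl2005}. With seven outcomes, for example, it
gives seven exceedance probabilities that each have sharp lower bound
$1/7$, while their average is always at least $1/3$.

A large factor requires records that contain many outcomes.

\begin{corollary}[Short records]\label{cor:short}
For any data, in any dimension, $N(3+\sqrt{2\E|S|};F,\mu)=1$.
\end{corollary}

\section{Additive error and nearly identified averages}\label{sec:additive}

The probabilities in Theorem~\ref{thm:count}(i) are very small. The next
construction separates pointwise bounds from individual laws by almost
the whole unit interval.

\begin{theorem}[Wide bounds and nearly constant laws]\label{thm:additive}
For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that the following
holds for all sufficiently large $d$. For each
$\theta\in[\varepsilon,1-\varepsilon]$ there are data with binary outcomes,
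and a probability measure $\nu$ on thresholds $x\in\{0,1\}^d$, such that
\begin{enumerate}
\item[(i)] $\underline H(x)\le\varepsilon$ and
$\overline H(x)\ge1-\varepsilon$ throughout the support of $\nu$;
\item[(ii)] every compatible law $\pi$ satisfies
\[
\Bigl|\int H_\pi\,\mathrm d\nu-\theta\Bigr|\le\varepsilon,
\qquad
\nu\{x:|H_\pi(x)-\theta|>\varepsilon\}\le e^{-cd}.
\]
\end{enumerate}
\end{theorem}

Averaging the sharp pointwise bounds therefore gives an interval
containing $[\varepsilon,1-\varepsilon]$ for a parameter that the data
determine to within $\varepsilon$.

\begin{corollary}[Additive approximation]\label{cor:additive}
For every $\gamma\in(0,1)$ there is $c>0$ such that, for all sufficiently
large $d$, some binary data have the following property. For every family
$\Pi$ of fewer than $e^{cd}$ compatible laws, there is an $x$ with
$H_\pi(x)\le\overline H(x)-\gamma$ for all $\pi\in\Pi$. The same holds, for
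other data, with the inequality $H_\pi(x)\ge\underline H(x)+\gamma$.
\end{corollary}

\section{Discussion: classical benchmarks and scope}\label{sec:discussion}

These obstructions are created by the records. With marginals alone, the
comonotone law attains the upper bound exactly. Independence comes within
$1/e$ of the lower bound: if $s=\sum_j\Pp(X_j>x_j)$, its error is at most
$e^{-s}-(1-s)_+\le1/e$. With records, a sensitivity analysis that
prepares subexponentially many completed populations in advance can miss
either bound almost entirely. This is a limit on representing the bounds
by laws. The linear programs of \citet{Tabri2026} still evaluate them at
any given threshold.

The ratio in \eqref{eq:def} uses $1-H$ because the corresponding count for
$H$ is infinite already when $d=3$. Let $S=\{1,2\}$, let $X_1$ and $X_3$ be
uniform on $[0,1]$, and let $X_2=1-X_1$. At
$x^i=(i/n,1-(i-1)/n,1/n)$, $i\in[n]$, one has $\overline H(x^i)=1/n$, while
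$\sum_iH_\pi(x^i)=1/n$ for each compatible law. Reaching
$\overline H/\alpha$ at all these thresholds takes at least $n/\alpha$
laws, and $n$ is arbitrary.

The lower bounds concern worst-case data, and the numerical constants in
Theorem~\ref{thm:count} are not optimized. Theorem~\ref{thm:additive} is
asymptotic and requires very large $d$ when $\varepsilon$ is small. I do not
prove a matching upper bound for $\alpha<150$. Nor do I determine
$N_d(\alpha)$ between $\sqrt{d/2}$ and $\sqrt d$, the range in which it
falls to one.

\section{Conclusion}\label{sec:conclusion}

Under selectively incomplete observation, one law attains the sharp lower
bound on exceedance probabilities within a factor $1+\sqrt d$, and this is
asymptotically the best general guarantee. For factors between $150$ and
$0.7\sqrt d$, the worst-case number of laws is $\exp(\Theta(d/\alpha))$. No
subexponential family guarantees any fixed additive error below one.
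Bounds on parameters that combine many thresholds should therefore be
computed jointly.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{theorem}{0}

I use two standard inequalities \citep{McDiarmid1989}. If
$\xi_1,\ldots,\xi_s\in[0,1]$ have conditional means, given the past, at most
constants $c_1,\ldots,c_s$, then
$\Pp(\sum_i\xi_i\ge\sum_ic_i+t)\le e^{-2t^2/s}$ for $t>0$
(Azuma--Hoeffding). If a function $f$ of $s$ independent variables changes
by at most one when one variable changes, then
$\Pp(f\le\E f-t)\le e^{-2t^2/s}$ (bounded differences).

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
The closure of $\mathcal C\cup\{0,p\}$ is a compact chain. On it,
$y\mapsto|y|$ is an isometry from the $\ell_1$ metric onto a closed subset
of $[0,1]$. Linear interpolation across the gaps gives a continuous
nondecreasing path $y(t)$, $0\le t\le1$, that contains the chain and
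satisfies $|y(t)|=t$.

Draw $(S,V)$ with $\Pp(S=T,V\le t)=y_T(t)$, so that $V$ is uniform. Given
$(S,V)$, draw the recorded coordinates from $\mu_S/p_S$. Suppose $m_j>0$.
Given $j\notin S$, the variable $V$ has the continuous CDF
$W_j(y(\cdot))/m_j$, so $U_j=W_j(y(V))/m_j$ is conditionally uniform. On
$\{j\notin S\}$ set $X_j=Q_j(1-U_j)$, where $Q_j$ is the quantile function
of $R_j/m_j$. This reproduces every $\mu_T$ and $R_j$, and hence every $F_j$.

On $\{j\notin S\}$, one has $X_j>x_j$ exactly when $m_jU_j<r_j(x)$, up to a
null set. Moreover, $V>t$ implies $m_jU_j\ge W_j(y(t))$. Therefore
\[
\Pp(j\notin S,\ V>t,\ X_j>x_j)\le\bigl(r_j(x)-W_j(y(t))\bigr)_+.
\]
If $X\not\le x$, then a recorded coordinate exceeds its threshold, or
$V\le t$, or one of these $d$ events occurs. The union bound gives the
claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(i)]
\emph{The data.} Take disjoint modules $C_1,\ldots,C_s\subseteq[d]$ of
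sizes $g_1,\ldots,g_s$. A \emph{transversal} consists of one item from each
module. Let the missing set $M=[d]\setminus S$ be a uniform transversal,
so that each has probability $\eta=1/\prod_ig_i$. All recorded values are
zero. Each item in a module has a Bernoulli$(\eta)$ marginal, and all
other items are identically zero. A compatible law is obtained by choosing,
for each item $j$ in a module, a transversal $U^{j}\ni j$ and putting
$X_j=\ind\{M=U^{j}\}$.

For a transversal $U$, let $x^U$ be zero on $U$ and one elsewhere. With
$E_j=\{X_j=1\}$,
\[
G_\pi(x^U)=\Pp_\pi\Bigl(\bigcup_{j\in U}E_j\Bigr).
\]
Choosing $U^j=U$ for all $j\in U$ shows that $\underline G(x^U)=\eta$.

Fix any compatible $\pi$. Since $E_j\subseteq\{j\in M\}$ almost surely, the
events $E_j$ within a module are almost surely disjoint. Draw
$j_i\in C_i$ uniformly and independently, and put
$B_i=E_{j_1}\cup\cdots\cup E_{j_i}$, with $B_0=\varnothing$. Let
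$f=\Pp_\pi(B_s)/\eta$, a function of $(j_1,\ldots,j_s)$. By a union bound
over the laws in a family, it suffices to choose the module sizes so that
\begin{equation}\label{eq:rare}
\Pr(f\le\alpha)\le\exp\{-\varepsilon^2d/(32\alpha)\},
\end{equation}
where $\Pr$ refers to the draws $j_i$.

\emph{Case 1: $\alpha\le\sqrt d/5$.} Take
$g_i=g=\lceil2\alpha\rceil\le3\alpha$ and $s=\lfloor d/g\rfloor$. Since
$d/\alpha\ge25\alpha\ge25$,
\[
s\ge\frac d{3\alpha}-1\ge\frac d{4\alpha}\ge4\alpha.
\]
Define
\[
\xi_i=\eta^{-1}\Pp_\pi(E_{j_i}\cap B_{i-1})\,
\ind\{\Pp_\pi(B_{i-1})\le\alpha\eta\}\in[0,1].
\]
By disjointness within $C_i$, the mean of $\xi_i$ given the earlier draws
is at most $\alpha/g\le1/2$. If $f\le\alpha$, every indicator equals one and
$\sum_i\xi_i=s-f\ge3s/4$. By Azuma--Hoeffding, this has probability at most
$e^{-s/8}\le e^{-d/(32\alpha)}$.

\emph{Case 2: $\alpha>\sqrt d/5$.} Let $s$ be the largest integer with
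$s(s+1)/2\le d$, and take $g_i=s+1-i$. Then $\sqrt{2d}-3/2<s\le\sqrt{2d}$.
For almost every fixed outcome $\omega$ of $\pi$, the events
$\{\omega\in E_{j_l}\}$ are independent under $\Pr$ and have probabilities at
most $1/g_l$. Write $f=\eta^{-1}\sum_i\Pp_\pi(E_{j_i}\setminus B_{i-1})$.
Exchanging the order of integration gives
\[
\E f\ge\sum_{i=1}^s\prod_{l<i}\Bigl(1-\frac1{g_l}\Bigr)
=\sum_{i=1}^s\frac{s+1-i}s=\frac{s+1}2>\sqrt{d/2}-\frac14.
\]
As $\varepsilon^2d\ge1$, it follows that
$\E f-\alpha\ge\varepsilon\sqrt{d/2}-1/4\ge\varepsilon\sqrt{d/8}$. Changing
one draw changes $f$ by at most one. Hence
\[
\Pr(f\le\alpha)\le\exp\Bigl\{-\frac{\varepsilon^2d}{4s}\Bigr\}
\le\exp\Bigl\{-\frac{\varepsilon^2\sqrt d}{4\sqrt2}\Bigr\}.
\]
This implies \eqref{eq:rare}, because $\sqrt d>d/(5\alpha)$ and
$20\sqrt2<32$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:halve}]
For each $r\in\cK$, fix a cover $z^r$ with $|z^r|\le b$. Put
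$\lambda=2d/a$. Maintain a set $\cK'$ of surviving demands, initially $\cK$,
and a set $\cE$ of patterns, initially empty. Define
\[
w(r)=\exp\Bigl(\frac\lambda b\sum_{T\in\cE}z_T^r\Bigr)\in[1,e^\lambda],
\qquad \Phi=\sum_{r\in\cK'}w(r).
\]
Let $\langle\cdot\rangle$ denote the average over $\cK'$ with probabilities
$w(r)/\Phi$, and put
\[
h_j=\sum_{T\in\cE:\,j\notin T}p_T,\qquad
v_j=\sum_{T\notin\cE:\,j\notin T}y_T.
\]
Perform either of the following moves for as long as one is available,
updating these quantities after each move.
\begin{enumerate}
\item[(a)] If $T\notin\cE$ and $2a\langle z_T^r\rangle>p_T$, add $T$ to $\cE$.
\item[(b)] If $0<\langle\ind\{r_j>h_j+v_j/2\}\rangle<1/a$ for some $j$, delete
from $\cK'$ every $r$ with $r_j>h_j+v_j/2$.
\end{enumerate}
Because $y\le p$, the level $h_j+v_j/2$ never decreases. Thus move~(b)
occurs at most once for each $j$. Move~(a) occurs at most once for each
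$T$, so the process stops, with $\cK'$ nonempty.

\emph{The potential.} By Jensen's inequality, move~(a) multiplies $\Phi$ by
$\langle e^{\lambda z_T^r/b}\rangle\ge e^{\lambda p_T/(2ab)}$. Move~(b)
multiplies it by at least $1-1/a\ge e^{-2/a}$. At termination, with
$P=\sum_{T\in\cE}p_T$,
\[
|\cK|\,e^{-\lambda}\,e^{\lambda P/(2ab)}\le\Phi\le|\cK'|\,e^\lambda.
\]
Hence $|\cK'|\ge e^{-4d/a}|\cK|$. Since $|\cK'|\le|\cK|$, also $P\le4ab$.

\emph{The new cover.} At termination, put $y_T'=p_T$ for $T\in\cE$, and
\[
y_T'=\max\{y_T/2,\ 2a\langle z_T^r\rangle\}\qquad(T\notin\cE).
\]
Move~(a) is unavailable, so $y'\in\cY$. Its mass is at most
$P+|y|/2+2ab\le|y|/2+6ab$.

Fix $j$. If all surviving demands have $r_j\le h_j+v_j/2$, then they have
$r_j\le W_j(y')$. Otherwise, since move~(b) is unavailable, those with
$r_j>h_j+v_j/2$ have weighted probability at least $1/a$. For each of them,
\[
\sum_{T\notin\cE:\,j\notin T}z_T^r\ge r_j-h_j>v_j/2.
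\]
It follows that $W_j(y')\ge h_j+2a\cdot a^{-1}\cdot v_j/2=h_j+v_j\ge W_j(y)$.
In both cases, $W_j(y')\ge r_j$ for every $r\in\cK'$.
\end{proof}

The proof of Theorem~\ref{thm:one} uses one more lemma. I give both proofs
before that of Theorem~\ref{thm:count}(ii), which invokes
Theorem~\ref{thm:one} for large $\alpha$.

\begin{lemma}[A path for all demands]\label{lem:path}
For every $I\subseteq[d]$ there is a nondecreasing path $y(t)\in\cY$,
$0\le t\le1$, with $|y(t)|=t$, such that
\[
\sum_{j\in I}\bigl(r_j-W_j(y(t))\bigr)_+\le\frac{|I|\,\tau(r)^2}{4t}
\]
for every demand $r$ and every $t\in(0,1]$.
\end{lemma}

\begin{proof}
Coordinates with $m_j=0$ have $r_j=0$ and can be removed from $I$. If
$I$ is then empty, take $y(t)=tp$. Otherwise let $\ell=|I|$.

\emph{Greedy selection.} Fix an integer $n\ge1$ and put $y^0=0$. For
$k=1,\ldots,n$, let $y^k$ maximize $\prod_{j\in I}W_j(y)$ subject to
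$y^{k-1}\le y\le p$ and $|y|=k/n$. Since $p/n$ is feasible at the first
step, $W_j^k=W_j(y^k)$ is positive for $j\in I$ and $k\ge1$. Define
\[
s_T^k=\sum_{j\in I\setminus T}\frac1{W_j^k},\qquad
\sigma_k=\frac1\ell\sum_{j\in I}\frac{W_j^k-W_j^{k-1}}{W_j^k}
=\frac1\ell\sum_T(y_T^k-y_T^{k-1})s_T^k.
\]
The number $s_T^k$ is the partial derivative of the log objective at $y^k$.
If $y_T^k<p_T$ and $y_{T'}^k>y_{T'}^{k-1}$, mass can be moved from $T'$ to
$T$, so optimality gives $s_T^k\le s_{T'}^k$. Averaging over $T'$ with
weights $n(y_{T'}^k-y_{T'}^{k-1})$ yields
\begin{equation}\label{eq:foc}
s_T^k\le n\ell\sigma_k\qquad\text{whenever }y_T^k<p_T.
\end{equation}
For $k<n$, the next increment has mass $1/n$ and uses only such patterns.
Thus $\delta_j=(W_j^{k+1}-W_j^k)/W_j^k$ satisfies
$\ell^{-1}\sum_{j\in I}\delta_j\le\sigma_k$. The function $u/(1+u)$ is
increasing and concave, so
\[
\sigma_{k+1}=\frac1\ell\sum_{j\in I}\frac{\delta_j}{1+\delta_j}
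\le\frac{\sigma_k}{1+\sigma_k}.
\]
Since $\sigma_1=1$, induction gives $\sigma_k\le1/k$.

Place $y^k$ at time $k/n$ and interpolate linearly. The resulting paths are
$1$-Lipschitz in $\ell_1$, so a subsequence converges uniformly to a
nondecreasing path $y(t)$ with $|y(t)|=t$. If $t>0$ and $y_T(t)<p_T$, then
\eqref{eq:foc} applies at $k=\lceil nt\rceil$ for all large $n$ in the
subsequence. In the limit,
\begin{equation}\label{eq:fair}
\sum_{j\in I\setminus T}\frac1{W_j(y(t))}\le\frac\ell t
\qquad\text{whenever }y_T(t)<p_T.
\end{equation}
In particular, the denominators in this sum are positive.

\emph{The shortfall.} Let $z$ cover $r$ with $|z|=b=\tau(r)$. Put
$z'=(z-y(t))_+$ and $b'=|z'|$. If $b'=0$, then $y(t)$ covers $r$ and there
is nothing to prove. Otherwise write $u_j=W_j(z')\le b'$ and
$w_j=W_j(y(t))$. The vector $z-z'$ is at most $y(t)$ and has mass $b-b'$, so
\[
r_j-w_j\le u_j+\min\{0,\ b-b'-w_j\}\le\frac{u_j}{b'}(b-w_j).
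\]
The second inequality uses $\min\{0,v\}\le(u_j/b')v$ for real $v$. Thus
coordinates with $u_j=0$ have no shortfall. For the other $j\in I$,
\eqref{eq:fair} gives $w_j>0$, and $b-w_j\le b^2/(4w_j)$. The total
shortfall is therefore at most
\[
\frac{b^2}{4b'}\sum_{j\in I:\,u_j>0}\frac{u_j}{w_j}
=\frac{b^2}{4b'}\sum_{T:\,z_T'>0}z_T'\sum_{j\in I\setminus T}\frac1{w_j}
\le\frac{\ell b^2}{4t},
\]
by \eqref{eq:fair}, since $z_T'>0$ implies $y_T(t)<p_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{Upper bound.} Apply Proposition~\ref{prop:chain} to the path of
Lemma~\ref{lem:path} with $I=[d]$. Fix $x$, and put $b=\tau(r(x))$ and
$t=b\sqrt d/2$. If $0<t\le1$, then
\[
G_\pi(x)\le1-A(x)+t+\frac{db^2}{4t}=1-A(x)+b\sqrt d.
\]
The final bound also holds if $t=0$, when $r(x)=0$, and if $t>1$, when it
exceeds one. Now use \eqref{eq:tau}.

\emph{Lower bound.} Identify $[d]$ with the points of a projective plane
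of order $q$. There are $d$ lines, each with $q+1$ points. Each point lies on
$q+1$ lines, and distinct lines meet in one point. Let the missing set $M$
be a uniform line, let all recorded values be zero, and let each marginal
be Bernoulli$(1/d)$. For a line $L$, let $x^L$ be zero on $L$ and one
elsewhere. Setting $X_j=\ind\{M=L^j\}$ for lines $L^j\ni j$ gives a
compatible law. Taking $L^j=L$ for $j\in L$ shows that
$\underline G(x^L)=1/d$.

For any compatible $\pi$, put $f_{Kj}=\Pp_\pi(M=K,X_j=1)$ for lines $K$ and
points $j\in K$. These numbers sum to one. A union is at least as likely as
the average of its constituent events, so
\[
\sum_LG_\pi(x^L)
\ge\sum_L\sum_K\frac1{|K\cap L|}\sum_{j\in K\cap L}f_{Kj}
=q+\frac1{q+1}.
\]
Some line therefore has $G_\pi(x^L)/\underline G(x^L)\ge q+1/(q+1)$. This
exceeds $\sqrt d-1/2$, because $(q+\frac12+\frac1{q+1})^2>q^2+q+1$.

For general $d$, take the largest prime $q$ with $q^2+q+1\le d$ and add
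constant, always recorded coordinates. By the prime number theorem,
$q=(1-o(1))\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(ii)]
By Theorem~\ref{thm:one}, assume $\alpha<1+\sqrt d\le2\sqrt d$. Put
$\beta=(\alpha-3)/4\ge36$ and $\rho=e^{-288d/\beta}$.

\emph{One scale.} Fix $b>0$ and a nonempty finite set of demands with
$\tau(r)\le b$. Let $\beta_i=(4/3)^i\beta$, and choose $n\ge1$ with
$\beta_nb\ge1$. Start with the common cover $p$. For $i=n,\ldots,1$, apply
Lemma~\ref{lem:halve} to the surviving demands with $a=\beta_i/24\ge2$.
Step $i$ reduces the mass bound from $\beta_ib$ to
$\beta_ib/2+\beta_ib/4=\beta_{i-1}b$. The final cover has mass at most
$\beta b$ and covers a fraction at least
\[
\exp\Bigl(-\sum_{i\ge1}96d/\beta_i\Bigr)=\rho
\]
of the original set.

Let $\cK_b$ be the set of demands in $(b/d)\mathbb Z^d$ with $\tau(r)\le b$.
Since $r_j\le\tau(r)$, it has at most $(d+1)^d$ members. Apply the preceding
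paragraph repeatedly to the members not yet covered. This exhausts $\cK_b$
using at most
\[
N=1+\lfloor\rho^{-1}d\log(d+1)\rfloor
\]
covers of mass at most $\beta b$. Any demand with $\tau(r)\le b$ rounds down
to a member of $\cK_b$. Hence one of these covers $y$ satisfies
$\sum_j(r_j-W_j(y))_+\le b$.

\emph{All scales.} For $k\ge0$, let $y^{k,1},\ldots,y^{k,N}$ be the covers
for $b=2^{-k}$, padded with zero vectors if necessary. Define the
coordinatewise suprema
\[
u^{k,l}=\sup_{i\ge k}y^{i,l}\in\cY,\qquad\text{so that}\qquad
|u^{k,l}|\le2\beta\,2^{-k}.
\]
For each $l$ these form a chain. Let $\pi_l$ be the law given by
Proposition~\ref{prop:chain}.

Fix $x$. If $\tau(r(x))=0$, then $G_{\pi_l}(x)\le1-A(x)\le\underline G(x)$.
Otherwise choose $k$ with $2^{-k-1}<\tau(r(x))\le2^{-k}$. For some $l$,
\[
G_{\pi_l}(x)\le1-A(x)+(2\beta+1)2^{-k}
\le(4\beta+3)\,\underline G(x)=\alpha\,\underline G(x),
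\]
by \eqref{eq:tau}. Finally, $\alpha\ge150$ gives $288/\beta\le1176/\alpha$,
and $\log(d+1)\le\sqrt d\le2d/\alpha$. Therefore
\[
\log N\le\frac{288d}\beta+2\log(d+1)\le\frac{1200d}\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:short}]
Let $I=\{j:m_j<1/2\}$ and $\ell=|I|$. Since $\E|S|=\sum_j(1-m_j)$, one has
$\ell\le2\E|S|$. With the path of Lemma~\ref{lem:path}, define the chain
\[
u(b)=\max\bigl\{y(\min\{1,b\sqrt\ell/2\}),\ \min\{1,2b\}\,p\bigr\},
\qquad0\le b\le1,
\]
where the maximum is coordinatewise. Then $|u(b)|\le(2+\sqrt\ell/2)b$.
Take $b=\tau(r(x))$. The coordinates in $I$ have total shortfall at most
$b\sqrt\ell/2$. The others have none, since
$W_j(u(b))\ge\min\{m_j,b\}\ge r_j(x)$. Proposition~\ref{prop:chain} and
\eqref{eq:tau} give the factor $3+\sqrt\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
A matching in a graph is \emph{induced} if no other edge of the graph joins
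two of its vertices. \citet{AlonEtAl2013} construct graphs on $n$ vertices,
for arbitrarily large $n$, with $\binom n2-o(n^2)$ edges that are
partitioned into induced matchings of size $n^{1-o(1)}$. Put
$\delta=\varepsilon/3$. Fix such a graph $(V,E)$ with
$2|E|\ge(1-\delta^2)n^2$ and with matchings $\cM_1,\ldots,\cM_{d_0}$ of at
least $1/\delta$ edges each. Let $J_u$ be the set of $j$ such that $\cM_j$
contains an edge at $u$. Since the matchings are induced and edge-disjoint,
\begin{equation}\label{eq:unique}
J_u\cap J_w=\{j\}\qquad\text{whenever }uw\in\cM_j.
\end{equation}
Let $V_0$ be the set of vertices of degree at least $(1-\delta)n$. By
Markov's inequality, $|V_0|\ge(1-\delta)n$.

\emph{The data.} Let $k=\lfloor d/d_0\rfloor$. Index $kd_0$ coordinates by
$(l,j)\in[k]\times[d_0]$, and let the rest be identically zero. Each record
has a uniform label $(l,u)\in[k]\times V$, and its missing set is
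$\{l\}\times J_u$. Recorded values are zero. Choose the Bernoulli marginals
so that each coordinate, given that it is missing, equals zero with
probability $\theta$.

Any compatible law extends to include the label, by drawing it from its
conditional distribution given $S$. For $j\in J_u$, write
$\phi_l(u,j)=\Pp_\pi(X_{(l,j)}=0\mid l,u)$. The marginal constraints are
\begin{equation}\label{eq:phi}
\sum_{u:\,j\in J_u}\phi_l(u,j)=2\theta|\cM_j|.
\end{equation}
Conversely, any $[0,1]$-valued solution of \eqref{eq:phi} comes from a
compatible law, with missing values drawn independently given the label.

For $v\in V_0^k$, let $x^v$ be zero at the coordinates $(l,j)$ with
$j\in J_{v_l}$, and one elsewhere. Let $\nu$ be the law of $x^v$ for uniform
$v$. Then $H_\pi(x^v)=k^{-1}\sum_lh_l(v_l)$, where
\[
h_l(w)=\frac1n\sum_{u\in V}
\Pp_\pi\bigl(X_{(l,j)}=0\text{ for all }j\in J_u\cap J_w\mid l,u\bigr).
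\]
By \eqref{eq:unique}, the summand equals $\phi_l(u,j)$ when $uw\in\cM_j$.

\emph{Pointwise bounds.} Fix $v$. For each $l$ and $j\in J_{v_l}$, set
$\phi_l(u,j)=1$ at the partner $u$ of $v_l$ in $\cM_j$. This prescribes at
most one term in each equation \eqref{eq:phi}. The other terms can be
chosen in $[0,1]$, because $2\theta|\cM_j|\ge1$. Every neighbor of $v_l$
then contributes one to $nh_l(v_l)$, so $\overline H(x^v)\ge1-\delta$.
Setting the same terms to zero is also feasible, because
$2(1-\theta)|\cM_j|\ge1$. This gives $\underline H(x^v)\le\delta$.

\emph{Individual laws.} Fix a compatible $\pi$. By \eqref{eq:phi}, the
ordered adjacent pairs $(u,w)$ contribute exactly $2\theta|E|$ to
$n\sum_wh_l(w)$. Each of the other $n^2-2|E|\le\delta^2n^2$ pairs contributes
a number in $[0,1]$. So the mean of $h_l$ over $V$ is within $\delta^2$ of
$\theta$. Restricting to $V_0$ changes this mean by at most $\delta$. Hence
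$|\int H_\pi\,\mathrm d\nu-\theta|\le2\delta$.

For uniform $v$, the variables $h_l(v_l)\in[0,1]$ are independent. By
Azuma--Hoeffding,
\[
\nu\{x:|H_\pi(x)-\theta|>3\delta\}\le2e^{-2k\delta^2}.
\]
For large $d$, this is at most $e^{-cd}$ with $c=\delta^2/d_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:additive}]
Apply Theorem~\ref{thm:additive} with $\varepsilon=(1-\gamma)/3$ and
$\theta=\varepsilon$. By a union bound, some $x$ in the support of $\nu$ has
$H_\pi(x)\le2\varepsilon$ for every $\pi\in\Pi$, while
$\overline H(x)\ge1-\varepsilon$. For the lower bound, take
$\theta=1-\varepsilon$.
\end{proof}

\end{document}
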